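# Rescalings, Signings and Ye's Complexity Measure: an Exact Count and a Threshold for Matrices in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $m\times n$ matrix in general position, with $n>m$. We ask for how many of the $2^n$ signings of its columns one column rescaling, chosen before the signs, can keep Ye's complexity measure $\eta$ away from zero. Write $n-1=km+\ell$ with $0\le \ell<m$. We prove that, after a suitable rescaling, at least the fraction $(1-2^{-k})^{m-\ell}(1-2^{-k-1})^{\ell}$ of all signings are primal feasible and have $\eta\ge\epsilon(m,n)$. The constant $\epsilon(m,n)>0$ is obtained by compactness. The fraction is best possible for every $m$ and $n$.

When dual feasible signings are counted too, there is a sharp threshold at $n=\bar m\log_2\bar m$, where $\bar m=\min\{m,n-m\}$. Above it, one rescaling gives $\eta\ge 1/(15n)$ for almost all signings. Below it, there are matrices for which every rescaling leaves almost all signings with $\eta$ smaller than any prescribed number.

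**Keywords:** linear programming, complexity measures, diagonal scaling, positive spanning sets

**AMS Subject Classification:** 90C05, 90C60, 65F35, 52C40

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$, and consider the feasibility problems

$$(FP)\quad x\in\mathcal N(A),\ e^Tx=1,\ x\ge0;\qquad\qquad (FD)\quad s\in\mathcal R(A^T),\ e^Ts=1,\ s\ge0.$$

Interior-point methods solve this pair in a number of iterations polynomial in $n$ and $|\log\eta(A)|$, where $\eta$ is Ye's complexity measure [20, 22]. We study how $\eta$ responds to two operations on the columns. A *signing* of $A$ is a matrix $AG$ with $G\in\mathcal G$, the set of diagonal matrices with diagonal entries $\pm1$. A *rescaling* is a matrix $AD$ with $D\in\mathcal D$, the set of positive diagonal matrices.

Todd, Tunçel and Ye [18] showed that $\min_{G\in\mathcal G}\eta(AG)$ agrees with $1/\bar\chi(A)$ up to a factor polynomial in $n$. Ho and Tunçel [10, Section 5] compare several complexity measures through this notion of the worst signing. They point out that $\bar\chi$ can therefore greatly overstate the difficulty of a given instance.

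Rescaling is the usual remedy for a small $\eta$. If $D$ may depend on $G$, a good $D$ always exists: scale a strictly complementary pair to have equal nonzero entries. If one $D$ must serve every $G$, we are minimizing $\bar\chi(AD)$. Dadush, Huiberts, Natura and Végh [4] approximate this minimum efficiently, but it is unbounded already for $2\times4$ matrices (see [5]). We ask about the ground between these two extremes.

> *How many signings of an arbitrary real matrix can a single rescaling make well conditioned?*

We take $A$ to be *in general position*, meaning that every $m\times m$ submatrix is nonsingular. These determinants may be arbitrarily small. Subsection 6.5 explains why some assumption of this kind is needed. Write

$$n-1=km+\ell,\quad 0\le \ell<m,\qquad \varphi(m,n):=\left(1-2^{-k}\right)^{m-\ell}\left(1-2^{-k-1}\right)^{\ell}. \tag{1}$$

Our main result, Theorem 6.4, answers the question exactly for the signings with $(FP)$ feasible. There is an $\epsilon(m,n)>0$ such that every $A$ in general position has a rescaling under which at least $\varphi(m,n)2^n$ signings have $(FP)$ feasible and $\eta\ge\epsilon(m,n)$. No larger number can be guaranteed, however small the constant is taken. If both kinds of signings are counted, the theorem determines the answer within a factor of two.

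The constant $\epsilon(m,n)$ is not explicit, so we also prove a bound with $\eta\ge1/(15n)$. Set

$$\bar m:=\min\{m,n-m\},\qquad \lambda:=\bar m\,2^{-n/\bar m}. \tag{2}$$

For $A$ in general position, one rescaling achieves $\eta\ge 1/(15n)$ for all but a fraction $4\lambda$ of the signings. In the other direction, no lower bound on $\eta$ in terms of $m$ and $n$ can be guaranteed for a fraction above $2e^{-\lambda}$. So the threshold is $n/\bar m=\log_2\bar m$, whether "well conditioned" means $\eta\ge1/(15n)$ or allows any smaller function of the dimensions.

To our knowledge, the question has not been considered before. Wendel [21] counted the signings with $(FP)$ feasible, without regard to conditioning. For $n/m\to\alpha>2$ and $m\to\infty$, almost all signings are feasible; our results show that the fraction one rescaling can be guaranteed to serve is still exponentially small. Random signings of fixed data are a classical model for the simplex method [1]. Probabilistic analyses of condition measures, such as [2, 18], take the entries of $A$ to be random, as does the extension of Wendel's theorem in [17]. The preconditioners of [6, 14] are assessed on one instance at a time.

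The main tool is a lower bound on the number of positively spanning signings of a possibly degenerate matrix (Theorem 3.3). We apply it to a carefully chosen limit of rescaled matrices. Such limits correspond to the cells of the matroid subdivisions of Kapranov [11] and Speyer [16]. That picture guided our proof, but we use no result from it.

Section 2 collects definitions and two estimates on $\eta$. Section 3 proves the counting theorem. Section 4 analyzes the extremal matrices, and Section 5 proves the bound with $\eta\ge1/(15n)$. The main result and the threshold are in Section 6, which ends with some special cases.

## 2 Ye's Complexity Measure, Signings and Rescalings

We write $a_j$ for the $j$th column of $A$ and $A_J$ for the columns indexed by $J$. The vector of ones is $e$. Unmarked norms are Euclidean.

Let $B$ be the set of $j$ such that $x_j>0$ for some solution of $(FP)$, and define $N$ likewise for $(FD)$. These two sets partition $\{1,\dots,n\}$. As in [10, Section 5],

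$$\eta(A):=\min\Big\{\min_{j\in B}\ \max_{x\in (FP)}x_j,\ \ \min_{j\in N}\ \max_{s\in (FD)}s_j\Big\},$$

where a minimum over the empty set is $1$. Clearly $\eta(RA)=\eta(A)$ for nonsingular $R$.

We call $A$ *positively spanning* if its columns generate $\mathbb R^m$ as a convex cone. Equivalently, $A$ has rank $m$ and $Ax=0$ for some $x>0$. A third equivalent condition is $r(A)>0$, where

$$r(A):=\min_{\|y\|=1}\ \max_j\ a_j^Ty .$$

The function $r$ is continuous. The following estimates are of a standard kind; compare the relation between $\eta$ and symmetry in [6].

**Proposition 2.1** *Let $A$ be positively spanning.*

*(i) If $\gamma\in\mathcal R(A^T)$, $\|\gamma\|_\infty=1$ and $\gamma\le\epsilon e$, where $0<\epsilon<1$, then $\eta(A)<\epsilon$.*

*(ii) With $\omega:=\max_j\|a_j\|$, we have $\eta(A)\ge r(A)/(r(A)+\omega)$.*

**Proof**
Here $B=\{1,\dots,n\}$. In (i), some $\gamma_j$ equals $-1$. Every solution of $(FP)$ satisfies $0=\gamma^Tx\le\epsilon(1-x_j)-x_j$, so $x_j\le\epsilon/(1+\epsilon)$.

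For (ii), the convex hull of the columns contains the ball of radius $r:=r(A)$ about the origin. Hence, for each $j$, there is $z\ge0$ with $e^Tz=1$ and $Az=-(r/\omega)a_j$. The vector $(\omega z+re_j)/(r+\omega)$ solves $(FP)$. □

For $\epsilon>0$, define

$$f(A,\epsilon):=2^{-n}\,\big|\{G\in\mathcal G:\ \eta(AG)\ge\epsilon\}\big|,$$

$$f_P(A,\epsilon):=2^{-n}\,\big|\{G\in\mathcal G:\ AG\text{ is positively spanning and }\eta(AG)\ge\epsilon\}\big|.$$

Suppose $A$ is in general position. A nonzero vector of $\mathcal N(A)$ has at least $m+1$ nonzero entries, and a nonzero vector of $\mathcal R(A^T)$ has at least $n-m+1$. So one of $B$ and $N$ is empty. Thus exactly one of $(FP)$ and $(FD)$ is feasible, and $(FP)$ is feasible precisely when $A$ is positively spanning.

Let the rows of $H\in\mathbb R^{(n-m)\times n}$ be a basis of $\mathcal N(A)$. Then $H$ is in general position as well. The null space of $HD^{-1}G$ is the row space of $ADG$. Therefore,

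$$f(AD,\epsilon)=f_P(AD,\epsilon)+f_P(HD^{-1},\epsilon)\qquad\text{for all }D\in\mathcal D. \tag{3}$$

Finally, $t\mapsto\ln(1-2^{-t})$ is increasing and concave for $t>0$. This gives

$$\varphi(m,n)=\max\Big\{\prod_{i=1}^m(1-2^{-k_i}):\ k_i\in\mathbb Z_+,\ \sum_{i=1}^m k_i\le n-1\Big\}\le\exp\left(-m2^{-n/m}\right). \tag{4}$$

## 3 Counting Positively Spanning Signings

General position is not assumed in this section. We regard $A$ as a finite family of vectors, still called columns, in an $m$-dimensional real vector space $V$. Let $p(A)$ be the fraction of signings that positively span $V$, with $p(A)=1$ when $m=0$. For a subspace $L$, we write $A/L$ for the family of images in $V/L$. We say that $L$ *misses* the columns that do not lie in it.

The first lemma is one direction of the deletion–contraction recurrence of Zaslavsky [23] and Las Vergnas [12].

**Lemma 3.1** *Let $A=[A'|a]$, where $a\ne0$ and $A'$ spans $V$. Then*

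$$p(A)\ge\tfrac12\,p(A')+\tfrac12\,p(A'/\mathbb Ra).$$

**Proof**
Fix a signing $A'G'$. If it positively spans $V$, then both signs of $a$ give a positively spanning family. If its image positively spans $V/\mathbb Ra$, then $A'G'x=ta$ for some $x>0$ and $t\in\mathbb R$. When $t=0$, $A'G'$ itself positively spans $V$. When $t\neq0$, giving $a$ the sign of $-t$ produces a dependence with all coefficients positive. So at least one sign of $a$ works. Averaging over $G'$ proves the lemma. □

The next lemma splits a family along a subspace. Its point is that the remaining columns supply the subspace with one extra column at no cost.

**Lemma 3.2** *Let $L$ be a subspace of $V$. Partition the columns into $A_X$ and $A_F$, where every column of $A_F$ lies in $L$. Put $Q:=L\cap\operatorname{span}(A_X)$, and let $Q^\circ$ be obtained from $Q$ by removing finitely many proper subspaces of $Q$. Then*

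$$p(A)\ \ge\ p(A_X/L)\cdot\min_{c\in Q^\circ}p([A_F|c]),$$

*where $[A_F|c]$ is regarded as a family in $L$.*

**Proof**
Fix a signing $A_XG_X$ whose image positively spans $V/L$. The subspace $Z:=\{x:A_XG_Xx\in L\}$ contains a positive vector, and $x\mapsto A_XG_Xx$ maps $Z$ onto $Q$. The positive vectors form an open subset of $Z$. Their image is therefore nonempty and open in $Q$, and contains some $c\in Q^\circ$.

Suppose $[A_FG_F|c]$ positively spans $L$. Then the cone generated by $[A_XG_X|A_FG_F]$ contains $L$ and maps onto $V/L$, so it is $V$. Reversing all signs preserves the property of being positively spanning. Hence the fraction of $G_F$ for which $[A_FG_F|c]$ positively spans $L$ is exactly $p([A_F|c])$. □

**Theorem 3.3** *Let $k_1\ge k_2\ge\dots\ge k_m\ge0$ be integers. Suppose that, for $j=1,\dots,m$, every subspace of $V$ of codimension $j$ misses at least $1+k_1+\dots+k_j$ columns of $A$. Then*

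$$p(A)\ \ge\ \prod_{i=1}^m\left(1-2^{-k_i}\right).$$

**Proof**
We use induction on $m$, and for fixed $m$ on the number of columns. The claim is trivial if $m=0$ or $k_m=0$, so let $m\ge1$ and $k_m\ge1$. Put $K_j:=k_1+\dots+k_j$. Call a subspace of codimension $j$ *tight* if $1\le j<m$ and it misses exactly $1+K_j$ columns.

*Case 1: there is no tight subspace.*

Write $A=[A'|a]$ with $a\neq0$. Every hyperplane misses at least two columns of $A$, so $A'$ spans $V$. Since no subspace is tight, $A'$ satisfies the hypothesis with $(k_1,\dots,k_{m-1},k_m-1)$. The subspaces of $V/\mathbb Ra$ correspond to the subspaces of $V$ containing $a$. So $A'/\mathbb Ra$ satisfies the hypothesis with $(k_1,\dots,k_{m-1})$. By Lemma 3.1 and induction,

$$p(A)\ge\Big[\tfrac12\big(1-2^{1-k_m}\big)+\tfrac12\Big]\prod_{i<m}\big(1-2^{-k_i}\big)=\prod_{i\le m}\big(1-2^{-k_i}\big).$$

*Case 2: there is a tight subspace $L$, of codimension $j$.*

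Let $A_F$ consist of the columns in $L$ and $A_X$ of the others, so that $|X|=1+K_j$. The family $A_X/L$ satisfies the hypothesis with $(k_1,\dots,k_j)$.

Let $Q:=L\cap\operatorname{span}(A_X)$. Form $Q^\circ$ by removing $Q\cap L'$ for every subspace $L'$ that is spanned by a subfamily of $A_F$ and does not contain $Q$. Fix $c\in Q^\circ$. We claim that $[A_F|c]$, as a family in $L$, satisfies the hypothesis with $(k_{j+1},\dots,k_m)$. Lemma 3.2 and induction then finish the proof.

Let $L'\subset L$ have codimension $i\ge1$ in $L$, and let $u(L')$ be the number of columns of $A_F$ that it misses. The hypothesis on $A$ gives

$$u(L')\ \ge\ 1+K_{j+i}-|X|\ =\ k_{j+1}+\dots+k_{j+i}. \tag{5}$$

We must gain one more column. There are three possibilities.

(a) If $c\notin L'$, then $c$ is the extra column.

(b) Suppose the columns of $A_F$ lying in $L'$ span a proper subspace $L''$ of $L'$. Then $u(L')=u(L'')$. Applying (5) to $L''$ gains at least $k_{j+i+1}\ge1$.

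(c) Otherwise, $L'$ is spanned by columns of $A_F$ and contains $c$. By the choice of $c$, we have $Q\subseteq L'$. Put $U:=L'+\operatorname{span}(A_X)$. Then $U\cap L=L'+Q=L'$. Also $U+L=V$, because $A$ spans $V$. So $U$ has codimension $i$ in $V$. The columns that $U$ misses are exactly the columns of $A_F$ outside $L'$. Hence

$$u(L')\ \ge\ 1+k_1+\dots+k_i\ \ge\ 1+k_{j+1}+\dots+k_{j+i},$$

where the last step uses that the sequence is nonincreasing. This proves the claim. □

## 4 Vandermonde Matrices and an Upper Bound

For $M>1$, let $W_{m,n}(M)$ be the $m\times n$ matrix with entries $M^{(i-1)j}$. It is the Vandermonde matrix with nodes $M,M^2,\dots,M^n$, so it is in general position. Under any rescaling, its dominant entries lie on a staircase. This pattern is familiar from tropical linear algebra; see, for instance, [7].

**Proposition 4.1** *Let $0<\epsilon<1$, $M\ge\epsilon^{-2}$ and $A:=W_{m,n}(M)$. For every $D\in\mathcal D$,*

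$$f_P(AD,\epsilon)\le\varphi(m,n)\qquad\text{and}\qquad f(AD,\epsilon)\le\varphi(m,n)+\varphi(n-m,n).$$

**Proof**
Let $\gamma^i$ be the $i$th row of $AD$ divided by its largest entry. Let $J_i:=\{j:\gamma^i_j>\epsilon\}$, a nonempty set. For $i<i'$ and $j>j'$,

$$\gamma^i_j\,\gamma^{i'}_{j'}=\gamma^i_{j'}\,\gamma^{i'}_{j}\,M^{-(i'-i)(j-j')}\le M^{-1}\le\epsilon^2 .$$

So we cannot have both $j\in J_i$ and $j'\in J_{i'}$. In other words, $\max J_i\le\min J_{i'}$ whenever $i<i'$. The sets $J_i\setminus\{\min J_i\}$ are therefore disjoint subsets of $\{2,\dots,n\}$. With $k_i:=|J_i|-1$, we obtain $\sum_ik_i\le n-1$.

Suppose the diagonal of $G$ is constant on some $J_i$. Then one of the vectors $\pm G\gamma^i$ has all entries at most $\epsilon$. It lies in the row space of $ADG$ and has $\infty$-norm one. By Proposition 2.1(i), $G$ is not counted in $f_P(AD,\epsilon)$.

Now choose $G$ uniformly and reveal its signs from left to right. The signs up to position $\min J_i$ determine whether $G$ is constant on each of $J_1,\dots,J_{i-1}$. Given those signs, $G$ is constant on $J_i$ with probability $2^{-k_i}$. Using (4),

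$$f_P(AD,\epsilon)\le\prod_{i=1}^m\big(1-2^{-k_i}\big)\le\varphi(m,n).$$

For the second inequality, let $v_j:=\prod_{h\ne j}(M^j-M^h)^{-1}$. Lagrange interpolation gives $\sum_jv_jM^{tj}=0$ for $t=0,\dots,n-2$. So in (3) we may take $H=W_{n-m,n}(M)\operatorname{Diag}(v)$. This is a signing of a rescaling of $W_{n-m,n}(M)$. Since $f_P$ is invariant under signing, the first inequality applies to both terms of (3). □

## 5 Forster's Theorem and a Polynomial Bound on $1/\eta$

We use three known facts.

**Proposition 5.1** *(Forster [8]) Let $A\in\mathbb R^{m\times n}$, $n\ge m$, be in general position. There exist a nonsingular $R$ and $D\in\mathcal D$ such that $\tilde A:=RAD$ satisfies $\tilde A\tilde A^T=I$ and all columns of $\tilde A$ have squared norm $m/n$.*

**Proposition 5.2** *(Tropp [19, Lemma 3.4]) If $Y_1,\dots,Y_n$ are independent, bounded, random symmetric matrices, then*

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb E\exp(Y_j)\Big).$$

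**Proposition 5.3** *(see Lawrence [13], Bollobás and Radcliffe [3]) Any set $C\subseteq\mathbb R^n$ meets at least as many closed orthants as coordinate subspaces.*

**Proof**
For $0\le h\le n$, consider the products $T_1\times\dots\times T_n$ in which $T_j$ is one of the two closed half-lines for $j\le h$, and $T_j$ is $\{0\}$ or $\mathbb R$ for $j>h$. Let $c_h$ be the number of these products that meet $C$. Fix all factors except the $h$th. If the choice $\{0\}$ meets $C$, so do both half-lines. If the choice $\mathbb R$ meets $C$, so does at least one half-line. Hence $c_h\ge c_{h-1}$, and so $c_n\ge c_0$. □

**Theorem 5.4** *Let $A\in\mathbb R^{m\times n}$ be in general position, and let $\lambda$ be as in (2). There exists $D\in\mathcal D$ such that*

$$f\Big(AD,\frac1{15n}\Big)\ \ge\ 1-4\lambda .$$

**Proof**
By (3), we may replace $A$ by $H$, so assume $m=\bar m$. Put $\alpha:=n/m$, so that $\lambda=m2^{-\alpha}$. By Proposition 5.1, we may assume that $AA^T=I$ and $\|a_j\|^2=1/\alpha$. Then the matrices $P_j:=\alpha a_ja_j^T$ are orthogonal projections with $\sum_jP_j=\alpha I$. Define

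$$\theta:=\ln(4\alpha),\qquad T:=2\sqrt{\theta\alpha},\qquad \beta:=\frac{1}{6\sqrt{mn}\,T}.$$

Let $J$ be a uniformly random subset of $\{1,\dots,n\}$. Let $Y_j:=-\theta P_j$ if $j\in J$, and $Y_j:=0$ otherwise. Then $\log\mathbb E\exp(Y_j)=\ln\big((1+e^{-\theta})/2\big)P_j$. Proposition 5.2 gives

$$\mathbb E\operatorname{tr}\exp\big(-\theta\alpha A_JA_J^T\big)\le m2^{-\alpha}\Big(1+\frac1{4\alpha}\Big)^{\alpha}\le e^{1/4}\lambda .$$

By Markov's inequality, $A_JA_J^T$ has an eigenvalue at most $T^{-2}$ with probability at most $e^{1/2}\lambda$. For all other $J$ and every unit vector $b$, the system $A_Jx_J=b$ has a solution of norm at most $T$.

Fix a unit vector $b$, and apply Proposition 5.3 to $C:=\{x:Ax=b,\ \|x\|\le T\}$. It shows that the system

$$AGx=b,\qquad x\ge0,\qquad \|x\|\le T \tag{6}$$

is infeasible for at most the fraction $e^{1/2}\lambda$ of all $G\in\mathcal G$.

Call $G$ *bad* if $r(AG)\le\beta$. For a bad $G$, choose a unit vector $y$ with $GA^Ty\le\beta e$. If (6) is feasible, then

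$$y^Tb\le\beta\|x\|_1\le\beta\sqrt n\,T=\frac1{6\sqrt m}.$$

Now let $b$ be uniform on the unit sphere. The standard estimate $\Pr\{|y^Tb|\le t\}\le t\sqrt m$ and symmetry show that $y^Tb>1/(6\sqrt m)$ with probability at least $5/12$. So, for each bad $G$, system (6) is infeasible with probability at least $5/12$. Averaging over both $b$ and $G$, we find that the fraction of bad $G$ is at most $\frac{12}5e^{1/2}\lambda<4\lambda$.

If $G$ is not bad, Proposition 2.1(ii) gives

$$\frac1{\eta(AG)}\le1+\frac{1}{\beta\sqrt\alpha}=1+12n\sqrt{\frac{\ln(4\alpha)}{\alpha}}\le1+12n\sqrt{\ln4}\le15n .$$

Here we used that $\ln(4\alpha)/\alpha$ is decreasing for $\alpha\ge1$, and that $n\ge2$. □

## 6 The Optimal Fraction

We now show that the first bound of Proposition 4.1 is attained for all $m$ and $n$. Throughout, $k\ge1$ and $\ell$ are as in (1). The plan is to set one column aside and split the other $n-1$ columns into blocks, each of which is one column short of the hypothesis of Theorem 3.3. We then rescale the blocks against each other so that Lemma 3.2 supplies every block with its missing column.

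### 6.1 Balanced Families

A family in a space of dimension $m'\ge1$ is *balanced* if

- every subspace of codimension $j$ misses at least $kj$ columns, and
- every subspace of dimension $d$ contains at most $(k+1)d$ columns.

Such a family spans the space and has no zero column. It has $km'+\ell'$ columns for some $0\le \ell'\le m'$. We call it *primitive* if, in addition, every subspace of codimension $j$, $1\le j<m'$, misses at least $1+kj+\min\{j,\ell'\}$ columns.

**Lemma 6.1** *Let $C$ be primitive, with $m'$ and $\ell'$ as above. For every vector $c\ne0$,*

$$p([C|c])\ge\big(1-2^{-k}\big)^{m'-\ell'}\big(1-2^{-k-1}\big)^{\ell'}.$$

**Proof**
Apply Theorem 3.3 with $k_i=k+1$ for $i\le \ell'$ and $k_i=k$ for $i>\ell'$. For $j<m'$, its hypothesis holds because $C$ is primitive. For $j=m'$, it holds because $[C|c]$ has $1+km'+\ell'$ nonzero columns. □

The next lemma is in the spirit of the principal partition of a matroid [9].

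**Lemma 6.2** *Let $C$ be a balanced family in $V$ that is not primitive. Then there is a subspace $L$, $0\ne L\ne V$, such that the columns in $L$ form a balanced family in $L$, and the images of the other columns form a balanced family in $V/L$.*

**Proof**
For a subspace $L$, let $\operatorname{ex}(L)$ be the number of columns it misses, minus $k\operatorname{codim}L$. Then $\operatorname{ex}(V)=0$ and $\operatorname{ex}(0)=\ell'$. Since $C$ is not primitive, the set

$$\mathcal L:=\big\{L:\ 0\ne L\ne V,\ \operatorname{ex}(L)\le\min\{\operatorname{codim}L,\ \ell'\}\big\}$$

is nonempty. Choose $L\in\mathcal L$ with $\operatorname{ex}(L)$ smallest, and let $j$ be its codimension.

The family in $L$ inherits the second condition of balance. For the first, let $L'\subseteq L$. The number of columns in $L\setminus L'$ is $k\dim(L/L')+\operatorname{ex}(L')-\operatorname{ex}(L)$. Suppose $\operatorname{ex}(L')<\operatorname{ex}(L)$. Then $L'\ne0$, because $\operatorname{ex}(L)\le \ell'$. Hence $L'\in\mathcal L$, contrary to the choice of $L$. So the first condition holds.

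The family in $V/L$ inherits the first condition. For the second, let $L'\supseteq L$ have codimension $j'$. The number of columns in $L'\setminus L$ is $k(j-j')+\operatorname{ex}(L)-\operatorname{ex}(L')$. We must show that

$$\operatorname{ex}(L)-\operatorname{ex}(L')\le j-j'.$$

If this fails, then $\operatorname{ex}(L')<\operatorname{ex}(L)\le \ell'$. Also $\operatorname{ex}(L')<j'$, because $\operatorname{ex}(L)\le j$. In particular $L'\ne V$. Thus $L'\in\mathcal L$, again contrary to the choice of $L$. □

### 6.2 Limits of Rescaled Matrices

Let $A^{(1)},A^{(2)},\dots$ be $m\times n$ matrices in general position, and put

$$\mathcal O_\nu:=\{RA^{(\nu)}D:\ R\text{ nonsingular},\ D\in\mathcal D\}.$$

A *scaled limit* of the sequence is a limit of matrices taken from sets $\mathcal O_\nu$ with $\nu\to\infty$. The scaled limits form the set $\bigcap_{\nu_0}\operatorname{cl}\big(\bigcup_{\nu\ge\nu_0}\mathcal O_\nu\big)$. This set is closed, and it is invariant under row operations and rescalings.

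**Proposition 6.3** *Every sequence of $m\times n$ matrices in general position has a scaled limit $\hat A$ with $p(\hat A)\ge\varphi(m,n)$.*

**Proof**

*Step 1: a balanced limit.* Apply Proposition 5.1 to the first $n-1$ columns of each $A^{(\nu)}$, and scale the last column to have norm $1/\nu$. A subsequence converges to a matrix $[C|0]$, where $CC^T=I$ and all columns of $C$ have squared norm $m/(n-1)$.

Let $L$ be a subspace of dimension $d$. The squared norms of the orthogonal projections of the columns of $C$ onto $L$ add up to $d$. So $L$ contains at most $d(n-1)/m$ columns of $C$ and misses at least $(m-d)(n-1)/m$. Since $k\le(n-1)/m\le k+1$, the family $C$ is balanced.

*Step 2: primitive blocks.* Consider the scaled limits that, after a permutation of the first $n-1$ columns, have the form

$$\big[\operatorname{Diag}(C_1,\dots,C_q)\ \big|\ 0\big]\qquad\text{with every }C_i\text{ balanced.} \tag{7}$$

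Step 1 provides one, and $q\le m$ for all of them. Choose one with $q$ largest.

Suppose some $C_i$ is not primitive. By Lemma 6.2, row operations and a permutation of columns bring it to the form

$$\begin{pmatrix}C'&Z\\0&C''\end{pmatrix}$$

with $C'$ and $C''$ balanced. Multiply the second block of columns by $t>0$ and the second block of rows by $1/t$. This replaces $Z$ by $tZ$. Letting $t\to0$ gives a scaled limit of the form (7) with $q+1$ blocks, a contradiction. So every $C_i$ is primitive.

Let $I_i$ and $E_i$ be the row and column sets of $C_i$, and let $E_0:=\{n\}$. Write $|I_i|=m_i$ and $|E_i|=km_i+\ell_i$. Then

$$\sum_{i=1}^qm_i=m,\qquad\sum_{i=1}^q\ell_i=\ell. \tag{8}$$

*Step 3: connecting the blocks.* After row operations within the blocks, we may assume that each $C_i$ contains an identity matrix. Together these form an $m\times m$ identity matrix, on a column set $S$ with $n\notin S$.

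Take matrices $A\in\mathcal O_\nu$ converging to (7); we suppress their index. Replacing $A$ by $A_S^{-1}A$ does not change the limit, so assume $A_S=I$. By general position and Cramer's rule, the last column of $A$ has no zero entry.

For $1\le i\le q$ and $0\le h\le q$ with $h\ne i$, let $w_{ih}$ be the largest absolute value of an entry of $A$ in rows $I_i$ and columns $E_h$. All $w_{ih}$ tend to zero, so we may assume that they are less than one. Moreover, $w_{i0}>0$.

View $w_{ih}$ as the weight of an arc from $i$ to $h$. Put $t_0:=1$, and let $t_i$ be the largest product of weights along a directed walk from $i$ to $0$. (Path potentials of this kind are also used for rescaling in [4].) The maximum is attained on a path, and

$$0<t_i<1,\qquad t_i=\max_{h\ne i}\ w_{ih}t_h\qquad(1\le i\le q).$$

Divide the rows $I_i$ by $t_i$, and multiply the columns $E_h$ by $t_h$. The diagonal blocks and the submatrix $A_S=I$ do not change. The largest absolute value in the block $(I_i,E_h)$, $h\ne i$, becomes $w_{ih}t_h/t_i$. This is at most one, and for each $i$ it equals one for some $h$.

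Pass to a subsequence and renumber the blocks so that $t_1\ge\dots\ge t_q$ throughout, and so that the rescaled matrices converge. Call the limit $\hat A$. For $h>i$ we have $w_{ih}t_h/t_i\le w_{ih}\to0$. Hence $\hat A$ is a scaled limit with the following properties:

- $\hat A_S=I$, and the block $(I_i,E_i)$ is $C_i$;
- the block $(I_i,E_h)$ is zero for $h>i$;
- for each $i\ge1$, the block $(I_i,E_h)$ is nonzero for some $0\le h<i$.

*Step 4: counting.* Let $\hat A_i$ be the submatrix of $\hat A$ with rows $I_1\cup\dots\cup I_i$ and columns $E_0\cup\dots\cup E_i$. Then $p(\hat A_0)=1$ and $\hat A_q=\hat A$.

For $i\geq1$, apply Lemma 3.2 to $\hat A_i$. Take $L$ to be the coordinate subspace of the rows $I_i$, and take $F:=E_i$ and $X:=E_0\cup\dots\cup E_{i-1}$. The columns in $F$ lie in $L$ and form $C_i$. The columns in $X$, taken modulo $L$, form $\hat A_{i-1}$.

Some column in $X$ has a nonzero entry in the rows $I_i$. The unit vectors of all earlier rows are also columns in $X$. Subtracting suitable multiples of them leaves a nonzero vector of $Q$. So we may take $Q^\circ:=Q\setminus\{0\}$. Lemmas 3.2 and 6.1 give

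$$p(\hat A_i)\ \ge\ p(\hat A_{i-1})\,\big(1-2^{-k}\big)^{m_i-\ell_i}\big(1-2^{-k-1}\big)^{\ell_i}.$$

Multiplying these inequalities and using (8), we get $p(\hat A)\ge\varphi(m,n)$. □

### 6.3 Main Result

**Theorem 6.4** *Let $1\le m<n$.*

*(i) There is $\epsilon>0$, depending only on $m$ and $n$, such that every $A\in\mathbb R^{m\times n}$ in general position satisfies*

$$\max_{D\in\mathcal D}f_P(AD,\epsilon)\ge\varphi(m,n),\qquad \max_{D\in\mathcal D}f(AD,\epsilon)\ge\max\{\varphi(m,n),\varphi(n-m,n)\}.$$

*(ii) For every $\epsilon>0$, there is $A\in\mathbb Z^{m\times n}$ in general position such that*

$$\max_{D\in\mathcal D}f_P(AD,\epsilon)\le\varphi(m,n),\qquad \max_{D\in\mathcal D}f(AD,\epsilon)\le\varphi(m,n)+\varphi(n-m,n).$$

**Proof**
Part (ii) follows from Proposition 4.1 with a large integer $M$.

Suppose no $\epsilon$ makes the first inequality of (i) true. Then there are matrices $A^{(\nu)}$ in general position with

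$$f_P(A,1/\nu)<\varphi(m,n)\qquad\text{for all }A\in\mathcal O_\nu. \tag{9}$$

Let $\hat A$ be the scaled limit given by Proposition 6.3. At least $\varphi(m,n)2^n$ matrices $G\in\mathcal G$ satisfy $r(\hat AG)>0$. By the continuity of $r$ and Proposition 2.1(ii), there are a neighborhood of $\hat A$ and an $\epsilon_0>0$ such that $f_P(A,\epsilon_0)\ge\varphi(m,n)$ for all $A$ in that neighborhood. The neighborhood meets $\mathcal O_\nu$ for some $\nu>1/\epsilon_0$. This contradicts (9).

The second inequality of (i) follows from (3) by applying the first one to $A$ and to $H$, and taking the smaller of the two constants. □

We do not know whether part (i) holds with $1/\epsilon$ bounded by a polynomial in $n$, or even by the exponential of such a polynomial.

### 6.4 The Threshold

**Corollary 6.5** *Consider a sequence of pairs $(m,n)$ with $1\le m<n$.*

*(i) Suppose $n/\bar m-\log_2\bar m\to+\infty$. Then every $m\times n$ matrix in general position has a rescaling under which a fraction $1-o(1)$ of its signings satisfy $\eta\ge1/(15n)$.*

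*(ii) Suppose $n/\bar m-\log_2\bar m\to-\infty$, and let $\epsilon(m,n)$ be any positive function. Then there are $m\times n$ integer matrices in general position such that, under every rescaling, only a fraction $o(1)$ of their signings satisfy $\eta\ge\epsilon(m,n)$.*

**Proof**
In (i) we have $\lambda\to0$, and Theorem 5.4 applies. In (ii) we have $\lambda\to\infty$. Since $t\mapsto t2^{-n/t}$ is increasing, (4) gives $\varphi(m,n)+\varphi(n-m,n)\le2e^{-\lambda}$. Now use Theorem 6.4(ii). □

Theorem 6.4 also describes the transition itself, for bounds on $\eta$ that may depend arbitrarily on the dimensions. For example, let $n=km+1$ with $m\to\infty$ and $m2^{-k}\to c\in(0,\infty)$. Then $\varphi(m,n)\to e^{-c}$, while $\varphi(n-m,n)\to0$ by (4). So the best fraction of all signings that can be guaranteed tends to $e^{-c}$.

### 6.5 Special Cases

- **The case $n=2m$.** Here $\varphi(m,2m)=\frac12(3/4)^{m-1}$. For $A$ in general position, exactly half of the signings have $(FP)$ feasible [21]. So the share of these that one rescaling can be guaranteed to serve is exactly $(3/4)^{m-1}$. For the matrix of Proposition 4.1, a list of rescalings that gives every signing $\eta\ge\epsilon$ under some member must have at least $(4/3)^{m-1}$ members.

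- **Networks.** Let a multigraph on $m+1$ nodes contain $k\ge1$ edge-disjoint spanning trees after the removal of any one edge. Let $A$ be the node-arc incidence matrix of an orientation, with one row deleted. A signing of $A$ is positively spanning exactly when the corresponding orientation is strongly connected.

  A subspace of codimension $j\geq 1$ misses some column. It also misses at least $j$ columns from each of $k$ disjoint trees avoiding that column. By Theorem 3.3, a uniformly random orientation is strongly connected with probability at least $(1-2^{-k})^m$. Equality holds for a cycle in which every edge but one is replaced by $k$ parallel edges. The use of disjoint spanning trees to bound the reliability of undirected networks goes back to Polesskii [15].

- **Degenerate data.** General position cannot simply be dropped from Corollary 6.5(i). The measure $\eta$ of a block diagonal matrix is the smallest of the measures of its blocks. Suppose one block is $W_{2,4}(M)$, with $0<\epsilon<1$ and $M\ge\epsilon^{-2}$. Then $f(AD,\epsilon)\le2\varphi(2,4)=3/4$ for all $D\in\mathcal D$, however many columns the other blocks have.

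## References

[1] I. Adler, R. M. Karp and R. Shamir, A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *Journal of Complexity* 3 (1987) 372–387.

[2] D. Amelunxen and P. Bürgisser, Probabilistic analysis of the Grassmann condition number. *Foundations of Computational Mathematics* 15 (2015) 3–51.

[3] B. Bollobás and A. J. Radcliffe, Defect Sauer results. *Journal of Combinatorial Theory A* 72 (1995) 189–208.

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252.

[5] F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming. arXiv:2108.03616.

[6] M. Epelman and R. M. Freund, A new condition measure, preconditioners, and relations between different measures of conditioning for conic linear systems. *SIAM J. Optimization* 12 (2002) 627–655.

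[7] A. Fink and F. Rincón, Stiefel tropical linear spaces. *Journal of Combinatorial Theory A* 135 (2015) 291–331.

[8] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65 (2002) 612–625.

[9] S. Fujishige, Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, Springer, 2009, 127–162.

[10] J. C. K. Ho and L. Tunçel, Reconciliation of various complexity and condition measures for linear programming problems and a generalization of Tardos' theorem. Research Report CORR 2000–33, University of Waterloo, 2000 (revised 2001).

[11] M. M. Kapranov, Chow quotients of Grassmannians I. *Advances in Soviet Mathematics* 16 (1993) 29–110.

[12] M. Las Vergnas, Convexity in oriented matroids. *Journal of Combinatorial Theory B* 29 (1980) 231–243.

[13] J. Lawrence, Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics* 104 (1983) 155–173.

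[14] J. Peña, V. Roshchina and N. Soheili, Some preconditioners for systems of linear inequalities. arXiv:1306.5287.

[15] V. P. Polesskii, A lower boundary for the reliability of information networks. *Problems of Information Transmission* 7 (1971) 165–171.

[16] D. E. Speyer, Tropical linear spaces. *SIAM J. Discrete Mathematics* 22 (2008) 1527–1558.

[17] K. Tikhomirov, On the probability that convex hull of random points contains the origin. arXiv:2304.13133.

[18] M. J. Todd, L. Tunçel and Y. Ye, Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems. *Mathematical Programming A* 90 (2001) 59–69.

[19] J. A. Tropp, User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12 (2012) 389–434.

[20] S. A. Vavasis and Y. Ye, Condition numbers for polyhedra with real number data. *Operations Research Letters* 17 (1995) 209–214.

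[21] J. G. Wendel, A problem in geometric probability. *Mathematica Scandinavica* 11 (1962) 109–111.

[22] Y. Ye, Toward probabilistic analysis of interior-point algorithms for linear programming. *Mathematics of Operations Research* 19 (1994) 38–52.

[23] T. Zaslavsky, Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society* 154 (1975).
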